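# Sequential Linear Quadratic Optimal Control without Constraint Qualifications: Complexity from a Feasible Start for Typical Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— The constrained sequential linear quadratic algorithm is known to approach first-order points of a nonlinear optimal control problem if its penalty parameter is eventually constant and its linearized constraints are feasible infinitely often. We remove both hypotheses for typical data, without a constraint qualification, by starting from a feasible control and raising the constraint level gradually to its prescribed value. For arbitrary smooth data and a fixed penalty parameter $\rho$, the modified algorithm finds an $\varepsilon$-accurate first-order point, with multipliers bounded by $\rho$, in $O(\varepsilon^{-2})$ subproblems. This holds at all levels outside a set of measure $O(1/\rho)$, a size that cannot be improved. Suppose further that the data are bounded uniformly in the time mesh, the Hamiltonian is strongly convex in the control, and the control enters the path constraints only through an additive linear term. If the level and sufficiently many linear cost coefficients are random with bounded densities, then with high probability $O(\log(1/\varepsilon))$ subproblems suffice. The constant is exponential in the number of random coefficients, but neither depends on the mesh. State constraints may be nonconvex and of any order, and no second-order sufficient condition is assumed.**

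## I. Introduction

Direct methods for nonlinear optimal control replace the continuous-time problem by a Nonlinear Program (NLP) on a mesh of $N$ intervals and seek a solution of its Karush-Kuhn-Tucker (KKT) conditions. Sequential linear quadratic methods do so through Linear Quadratic Optimal Control Problems (LQ-OCP), whose structure can be exploited by Riccati recursions [1]–[3]. The cost of one iteration is well understood. Less is known about whether a KKT point is reached at all under nonconvex path constraints, and about how many iterations this takes on a fine mesh.

Rodriguez and Sideris [1] introduced the Constrained Sequential Linear Quadratic (CSLQ) algorithm, in which an auxiliary scalar state measures the largest linearized constraint violation. Their convergence theorem assumes that the penalty parameter is eventually constant and that the linearized constraints are feasible infinitely often. They observe, without proof, that this is the typical behavior on feasible problems. They give no rate.

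Existing guarantees can be classified as *global*, *local*, or *generic*.

Global analyses usually bound the penalty parameter or the multipliers through a constraint qualification [4]–[6]. With bounded penalty parameters, $O(\varepsilon^{-2})$ iterations give accuracy $\varepsilon$ [7]. Otherwise the bounds deteriorate, or points without multipliers are admitted as outcomes [7], [8]. For deterministic methods, a power of $1/\varepsilon$ is unavoidable in the worst case, even with two variables [9], [10]. Fast global convergence is proved in [11] for unconstrained problems with surjective linearized dynamics, strongly convex or gradient dominated state costs, and no control cost.

Local analyses give fast or mesh-independent convergence near a solution that satisfies regularity and second-order conditions [12], [13].

Generic results show that such conditions hold for almost all perturbations of a fixed, sufficiently smooth or semi-algebraic NLP [14], [15], but they give no bounds uniform in $N$. In the framework of smoothed analysis [16], Cortild and Cartis [17] obtain logarithmic complexity by adding a random positive definite quadratic to a convex or radially monotone objective.

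In this paper, we prove a quantitative form of the observation in [1] for a modified algorithm. The auxiliary state is given a lower bound, called the *floor*, which rises in steps to the prescribed constraint level. Starting from a control that is feasible at level zero, we obtain two results.

1. For arbitrary smooth data, a fixed penalty parameter $\rho$ and $O(\varepsilon^{-2})$ subproblems suffice at all levels outside a set of measure $O(1/\rho)$ (Theorem 2.3).
2. Assume uniformly bounded data, a Hamiltonian strongly convex in the control, and path constraints with an additive linear control term. For a random level and a random linear cost term of sufficiently large fixed dimension, $O(\log(1/\varepsilon))$ subproblems suffice with high probability, uniformly in $N$ (Theorem 2.6).

Neither result assumes a constraint qualification, strict complementarity, a second-order sufficient condition, or anything about the order or junction structure of the state constraints. Section III shows that the first result is false without the floor. It also shows that constraint qualifications need not be generic in continuous time.

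Several ingredients come from earlier work. Clarke [18] used monotonicity of the optimal value to obtain multipliers at *global* minimizers for almost every constraint level, and Struwe's monotonicity method [19] rests on the same principle. We apply it to the values produced by a local algorithm. Increasing levels also appear in [6], where they keep the subproblems strictly feasible. Lemmas 2.1 and 2.2 are standard exact penalty estimates (cf. [1], [7]). Lemma 2.5 combines Minty's parametrization [20] with a count of cubes as in the proof of Sard's theorem.

Section II states the problem and the algorithm and proves the results. Section III contains examples, including the acrobot of [1].

## II. Problem Formulation and Main Results

We normalize the horizon to one, set $h=1/N$, and consider

$$\min_U\quad J(U)=\psi(x(N))+h\sum_{n=0}^{N-1}L(x(n),u(n),n)-v^TP(U) \tag{1a}$$

subject to

$$x(n+1)=x(n)+hF(x(n),u(n),n),\quad x(0)=x_0,\quad u(n)\in\mathcal U, \tag{1b}$$

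$$\phi(x(n),u(n),n)\le b\,e,\qquad n=0,\dots,N. \tag{1c}$$

Here $x(n)\in\mathbb R^{n_x}$, $\mathcal U\subset\mathbb R^{n_u}$ is a compact convex polytope, $e$ is a vector of ones, and $b\ge0$ is the *constraint level*. At $n=N$, $\phi$ has no control argument. The data may depend on $N$, so (1b) includes Runge-Kutta schemes.

The last term of (1a) is a linear cost on $s$ samples of the state:

$$P(U)=\tfrac1s\big(x(n_1),\dots,x(n_s)\big)\in\mathbb R^m,\qquad n_j=\lceil jN/s\rceil,\quad m=sn_x .$$

We call $v=(v_1,\dots,v_s)$ the *tilt* and require $|v_j|\le1$. Until Section II-C the tilt is fixed and may be zero.

Controls $U\in\mathcal U^N$ are measured by $\|U\|^2=h\sum_n|u(n)|^2$. Let $c(U)$ collect all components of the left sides of (1c), and let $V(U)=\max_i c_i(U)$. Fix $\rho\ge1$ and put $\mathcal D=\{\mu\ge0:|\mu|_1\le\rho\}$. For a real number $a$, the Lagrangian and the merit function at level $a$ are

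$$\mathcal L_a(U,\mu)=J(U)+\mu^T(c(U)-ae),$$

$$M_a(U)=J(U)+\rho[V(U)-a]^+=\max_{\mu\in\mathcal D}\mathcal L_a(U,\mu).$$

Derivatives with respect to $U$ are written $J'$, $c'$, $\mathcal L'$. Throughout, we assume the following.

**(A1)** $F$, $L$, $\psi$ and $\phi$ are twice continuously differentiable.

By compactness there is a constant $K=O(1+\rho)$, in general dependent on $N$, such that

$$\mathcal R:=\mathcal L_a(W,\mu)-\mathcal L_a(U,\mu)-\mathcal L'(U,\mu)(W-U)\quad\text{satisfies}\quad|\mathcal R|\le K\|W-U\|^2 \tag{2}$$

for all $U,W\in\mathcal U^N$ and $\mu\in\mathcal D$.

We call $U\in\mathcal U^N$ *$r$-stationary at level $a$* if, for some $\mu\in\mathcal D$,

$$M_a(U)-\mathcal L_a(U,\mu)\le r^2, \tag{3a}$$

$$\mathcal L'(U,\mu)(W-U)\ge-r^2-r\|W-U\|\qquad\forall\,W\in\mathcal U^N. \tag{3b}$$

Condition (3a) implies the complementarity estimate $\sum_i\mu_i[a-c_i(U)]^+\le r^2$. If moreover $V(U)\le a+\theta$, we call $U$ an *$r$-KKT point with violation $\theta$*. For $r=\theta=0$ these are the KKT conditions with $|\mu|_1\le\rho$. Stationarity does not imply feasibility, and this is the gap that the hypotheses of [1] cover.

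### A. Formulation of the CSLQ Algorithm with a Rising Floor

Given $U$ and a floor $a$, the subproblem (LQ-OCP) is

$$\min_{\bar U,\,\xi}\quad J'(U)\bar U+\tfrac12q(\bar U)+\rho\xi \tag{4a}$$

$$\text{subject to}\quad c(U)+c'(U)\bar U\le\xi e,\qquad \xi\ge a,\qquad U+\bar U\in\mathcal U^N. \tag{4b}$$

The quadratic form $q$ is a Borel function of $U$. For fixed $\epsilon_0>0$ and $\epsilon_1\ge1$, it satisfies

$$\epsilon_0\|\bar U\|^2\le q(\bar U)\le\epsilon_1\|\bar U\|^2. \tag{5}$$

One may take $q(\bar U)=\|\bar U\|^2$, or the regularized Gauss-Newton form of [1]. With the linearized states and the auxiliary state $\xi(n+1)=\xi(n)$, either choice gives (4) the stagewise structure of the subproblem in [1].

The solution $(\bar U,\xi)$ is unique. Following [1], we speak of *Case (a)* if $\xi=a$, so that the linearized constraints are met, and of *Case (b)* if $\xi>a$. The predicted decrease and the residual are

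$$\Delta=M_a(U)-\big[J(U)+J'(U)\bar U+\rho(\xi-a)\big],\qquad r=\sqrt{\epsilon_1\Delta}. \tag{6}$$

**Step 0:** Choose $U_0\in\mathcal U^N$, a floor spacing $w>0$, a tolerance $\varepsilon>0$, and constants $0<\beta<1$, $0<\tau<\frac12$. Set $k=0$ and $a=b-w\lfloor b/w\rfloor$.

**Step 1:** Simulate (1b) with $U_k$ and solve (4) at $(U_k,a)$, obtaining $\bar U_k$ and $r_k$. If $r_k>\varepsilon$, go to Step 3.

**Step 2:** If $a=b$, **EXIT** with $U_k$. Otherwise replace $a$ by $a+w$, set $U_{k+1}=U_k$, increase $k$, and go to Step 1.

**Step 3:** Let $\alpha_k$ be the largest of $1,\beta,\beta^2,\dots$ for which

$$M_a(U_k)-M_a(U_k+\alpha_k\bar U_k)\ge\tau\alpha_k\epsilon_0\|\bar U_k\|^2. \tag{7}$$

Set $U_{k+1}=U_k+\alpha_k\bar U_k$, increase $k$, and go to Step 1. ∎

The penalty parameter is never changed. The solution of (4) is continuous in $(U,a,v,q)$, so the iterates and the iteration count are Borel functions of $(b,v)$.

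### B. Properties of the Algorithm

*Lemma 2.1:* The solution of (4) satisfies $\Delta\ge\epsilon_0\|\bar U\|^2$, and $U$ is $r$-stationary at level $a$ with the multiplier $\mu$ of (4). In Case (b), $|\mu|_1=\rho$.

*Proof:* The constraints of (4) are polyhedral. Hence there are $\mu\ge0$ and $\eta\ge0$ with

$$|\mu|_1+\eta=\rho,\qquad\eta(\xi-a)=0,\qquad\mu^T(c+c'\bar U-\xi e)=0,$$

$$\mathcal L'(U,\mu)(W-U-\bar U)+q(\bar U,W-U-\bar U)\ge0\qquad\forall\,W\in\mathcal U^N, \tag{8}$$

where $q(\cdot,\cdot)$ is the bilinear form of $q$. In Case (b), $\eta=0$, so $|\mu|_1=\rho$. In both cases $\rho(\xi-a)=\mu^T(c+c'\bar U-ae)$, and therefore

$$\Delta=\big[M_a(U)-\mathcal L_a(U,\mu)\big]+\big[-\mathcal L'(U,\mu)\bar U\big].$$

The first bracket is nonnegative. By (8) with $W=U$, the second is at least $q(\bar U)$. This gives $\Delta\ge q(\bar U)$ and (3a). Finally, (8), (5) and the Cauchy-Schwarz inequality give

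$$\mathcal L'(U,\mu)(W-U)\ge-\Delta-\sqrt{\epsilon_1\Delta}\,\|W-U\|,$$

which implies (3b). ∎

*Lemma 2.2:* Each execution of Step 3 decreases $M_a$ by at least $r_k^2/A$, where

$$A=\epsilon_1\Big(1+\frac{2K}{\beta\epsilon_0}+\frac{K}{\tau\epsilon_0}\Big).$$

*Proof:* We omit the index $k$. For every $\nu\in\mathcal D$, (4b) and (6) give

$$\mathcal L_a(U,\nu)+\mathcal L'(U,\nu)\bar U\le M_a(U)-\Delta .$$

Take a convex combination with $\mathcal L_a(U,\nu)\le M_a(U)$, use (2), and maximize over $\nu$. For $0\le\alpha\le1$, this yields

$$M_a(U+\alpha\bar U)\le M_a(U)-\alpha\Delta+K\alpha^2\|\bar U\|^2. \tag{9}$$

By Lemma 2.1, (7) holds whenever $K\alpha\le\epsilon_0/2$. The accepted step therefore satisfies $1/\alpha\le1+2K/(\beta\epsilon_0)$. If $d$ is the decrease achieved, then (9) and (7) give

$$\Delta\le d/\alpha+K\alpha\|\bar U\|^2\le d\big(1/\alpha+K/(\tau\epsilon_0)\big).$$

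Multiplying by $\epsilon_1$ gives the claim. ∎

The next result shows that a fixed penalty parameter suffices at most levels. Whenever the algorithm stalls far above the floor, raising the floor lowers the merit function by $\rho w$, and this cannot happen often.

*Theorem 2.3:* Assume (A1). Fix $U_0$, $\rho$, $w$ and $\varepsilon$ independently of $b$, and let

$$G=J(U_0)-\min_{\mathcal U^N}J+\rho[V(U_0)]^+ .$$

For every $b\ge0$, the algorithm exits after at most

$$1+b/w+AG/\varepsilon^2$$

subproblems, with a control that is $\varepsilon$-stationary at level $b$. For all $b\ge0$ outside a set of Lebesgue measure at most $G/\rho$, this control satisfies $V<b+w$, and so is an $\varepsilon$-KKT point with violation $w$.

*Proof:* The current value $M_a(U_k)$ increases neither in Step 2 nor in Step 3. It starts at or below $M_0(U_0)$ and stays at or above $\min J$, so its total decrease is at most $G$. By Lemma 2.2, Step 3 is executed at most $AG/\varepsilon^2$ times. Step 2 is executed $1+\lfloor b/w\rfloor$ times. Lemma 2.1 gives stationarity at exit.

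Now fix $\omega\in[0,w)$ and run the algorithm without exit through the floors $a_i=\omega+iw$, $i\ge0$. Let $Z_i$ be the control with which floor $a_i$ is left. The run with target $b=a_i$ is an initial segment of this run, so its output is $Z_i$. If $V(Z_i)\ge a_i+w$, then

$$M_{a_{i+1}}(Z_i)=M_{a_i}(Z_i)-\rho w .$$

This happens for at most $G/(\rho w)$ indices $i$. Integrating over $\omega\in[0,w)$ bounds the measure of the exceptional levels by $G/\rho$. ∎

If $U_0$ is feasible at level zero, $G$ does not depend on $\rho$, so the exceptional set can be made as small as desired. The choice $w=\varepsilon^2$ gives $O(\varepsilon^{-2})$ subproblems, with no explicit dependence on the number of variables or constraints.

The exceptional set may depend on $(\varepsilon,w)$, but exact KKT points are still obtained. Take $(\varepsilon_j,w_j)\to0$. By Fatou's lemma, the levels that are exceptional for all large $j$ have measure at most $G/\rho$. At any other level, infinitely many runs succeed. Since $\mathcal U^N\times\mathcal D$ is compact, their outputs have limit points, and every such limit point is a KKT point with $|\mu|_1\le\rho$.

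### C. Mesh-Independent Logarithmic Complexity

A logarithmic bound requires two improvements. Each floor must take only $O(\log(1/\varepsilon))$ iterations, and the violation must be $O(\varepsilon)$ although the spacing $w$ stays fixed. Both will follow from one covering estimate. We add two assumptions, with $\Gamma\ge1$ and $\gamma>0$ independent of $N$.

**(A2)** All trajectories of (1b) lie in a compact convex set $\mathcal X$. On $\mathcal X\times\mathcal U$ we have $|x|,|u|\le\Gamma$, and $F$, $L$, $\psi$ and each $\phi_i$ are bounded by $\Gamma$, together with their first and second derivatives. The matrix $\phi_u$ does not depend on $(x,u)$.

**(A3)** The Hamiltonian $H(x,u,\lambda,n)=L+\lambda^TF$ satisfies $H_{uu}\ge\gamma I$ on $\mathcal X\times\mathcal U$ for all $|\lambda|\le\Lambda:=\exp(\Gamma)(1+2\Gamma+\rho\Gamma)$.

Assumption (A2) admits all smooth state-only constraints, as well as mixed constraints of the form $\phi^0(x,n)+D(n)u$. Assumption (A3) holds for every $\rho$ when $F$ is affine in $u$ and $L_{uu}\ge\gamma I$. No convexity in the state is required.

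*Lemma 2.4:* Assume (A1)–(A3). Then (2) holds with $K$ depending only on $(\Gamma,\rho)$, and $\|J'\|$ is bounded in terms of $\Gamma$. Moreover, there is $s_0=s_0(\Gamma,\gamma,\rho)$ such that, for $s\ge s_0$,

$$\mathcal R\ge\frac\gamma8\|W-U\|^2-\kappa|P(W)-P(U)|^2, \tag{10}$$

where $\kappa>0$ depends only on $(\Gamma,\gamma,\rho,s)$.

*Proof:* Write $v^TP(U)=\sum_np(n)^Tx(n)$, where $\sum_n|p(n)|\le1$. Let $\mu(n)$ be the block of $\mu$ for time $n$. Along the trajectory of $U$, define

$$\lambda(N)=\psi_x^T+\phi_x^T\mu(N)-p(N),$$

$$\lambda(n)=\lambda(n+1)+hH_x^T(x(n),u(n),\lambda(n+1),n)+\phi_x^T\mu(n)-p(n).$$

The discrete Gronwall inequality gives $|\lambda(n)|\le\Lambda$. For a control $W$ with values $\tilde u(n)$ and trajectory $\tilde x(n)$, (1b) gives

$$\begin{aligned}\mathcal L_a(W,\mu)={}&\psi(\tilde x(N))+\sum_{n=0}^{N}\Big[\mu(n)^T\big(\phi(\tilde x(n),\tilde u(n),n)-ae\big)-p(n)^T\tilde x(n)\Big]\\&+\sum_{n=0}^{N-1}\Big[hH(\tilde x(n),\tilde u(n),\lambda(n+1),n)-\lambda(n+1)^T\big(\tilde x(n+1)-\tilde x(n)\big)\Big].\end{aligned}$$

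Expand this in $\delta x=\tilde x-x$ and $\delta u=\tilde u-u$, and write $\delta U=W-U$. The terms linear in $\delta x$ cancel, by the definition of $\lambda$ and because $\delta x(0)=0$. Gronwall's inequality also gives

$$\max_n|\delta x(n)|\le\Gamma\exp(\Gamma)\|\delta U\|.$$

Thus the terms linear in $\delta u$, namely $\sum_n(hH_u+\mu(n)^T\phi_u)\delta u(n)$, form $\mathcal L'(U,\mu)\delta U$. Consequently $\mathcal R$ is the sum of the first-order Taylor remainders of $\psi$, $hH$ and $\mu(n)^T\phi$.

Since $\phi_u$ is constant, the remainders of the constraint terms total at most $\rho\Gamma\max_n|\delta x(n)|^2$ in absolute value. The bound on $K$ follows. Taking $\mu=0$ gives the bound on $J'$.

By (A3) and Young's inequality, the remainder of $H$ is at least $\frac\gamma4|\delta u(n)|^2$ minus a constant times $|\delta x(n)|^2$. Hence

$$\mathcal R\ge\frac\gamma4\|\delta U\|^2-C_1\max_n|\delta x(n)|^2, \tag{11}$$

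where $C_1=C_1(\Gamma,\gamma,\rho)>0$ does not depend on $s$.

Put $n_0=0$. Given $n$, let $j$ be the largest index with $n_j\le n$. Then $h(n-n_j)\le1/s$. Gronwall's inequality from time $n_j$ and the Cauchy-Schwarz inequality give

$$|\delta x(n)|\le\exp(\Gamma)\Big(s|P(W)-P(U)|+\Gamma s^{-1/2}\|\delta U\|\Big).$$

Substitution in (11) proves (10) for $s\ge s_0:=16C_1\Gamma^2\exp(2\Gamma)/\gamma$, with $\kappa=2C_1\exp(2\Gamma)s^2$. ∎

From now on $s\ge s_0$. The letter $C$ denotes constants that depend only on

$$\Gamma,\ \gamma,\ \rho,\ s,\ n_x,\ \epsilon_0,\ \epsilon_1,\ \beta,\ \tau. \tag{12}$$

For floors $a\ge0$, (6) gives $\Delta\le\rho\Gamma+2\Gamma\|J'\|$. All residuals are therefore bounded by a constant $\bar r\ge1$ of this kind.

The next lemma shows that, for a random tilt, the $r$-stationary controls form a number of small groups whose expectation is bounded independently of $r$ and $N$.

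*Lemma 2.5:* Assume (A1)–(A3), and let $v$ have a density bounded by $\sigma^{-m}$. For each $a\in\mathbb R$ and $0<r\le\bar r$, there is a Borel function $T_{a,r}$ with

$$\mathbb E\,T_{a,r}(v)\le C\sigma^{-m}$$

and the following property. For every tilt $v$, the controls that are $r$-stationary at level $a$ can be divided into at most $T_{a,r}(v)$ groups, such that any $U,W$ in one group satisfy

$$\|W-U\|\le Cr,\qquad|M_a(W)-M_a(U)|\le Cr^2. \tag{13}$$

*Proof:* We indicate the tilt by a superscript. If $U$ is $r$-stationary for $v$ with multiplier $\mu$, then (2) and (3) give, for every $W\in\mathcal U^N$,

$$M_a^v(W)\ge\mathcal L^v_a(W,\mu)\ge M_a^v(U)-2r^2-r\|W-U\|+\mathcal R. \tag{14}$$

Write $\delta P=P(W)-P(U)$. By (10) and Young's inequality,

$$M_a^v(W)-M_a^v(U)\ge\frac\gamma{16}\|W-U\|^2-\kappa|\delta P|^2-Cr^2 .$$

Suppose that $W$ is $r$-stationary for a tilt $\tilde v$, and add the same inequality with the roles exchanged. Since $M_a^v=M_a^0-v^TP$, we obtain

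$$(\tilde v-v)^T\delta P\ge\frac\gamma8\|W-U\|^2-2\kappa|\delta P|^2-Cr^2. \tag{15}$$

Give the pair $(v,U)$ the *label* $z=v+4\kappa P(U)\in\mathbb R^m$, and let $\tilde z$ be the label of $(\tilde v,W)$. Then

$$|\tilde z-z|^2=|\tilde v-v|^2+8\kappa(\tilde v-v)^T\delta P+16\kappa^2|\delta P|^2 .$$

On substituting (15), the terms in $|\delta P|^2$ cancel, leaving

$$|\tilde v-v|^2+\kappa\gamma\|W-U\|^2\le|\tilde z-z|^2+Cr^2. \tag{16}$$

Thus the label determines both the tilt and the control to within $O(r)$.

All labels lie in a ball of radius $C$. Partition $\mathbb R^m$ into cubes of side $r$. At most $Cr^{-m}$ cubes contain the label of an $r$-stationary pair. For each such cube $Q$, choose one of these pairs and call its tilt $v_Q$. By (16), there is a constant $C_2$ such that every pair with label in $Q$ has $|v-v_Q|\le C_2r$. Define

$$T_{a,r}(v)=\#\{Q:|v-v_Q|\le C_2r\}.$$

Each cube is counted with probability at most $C\sigma^{-m}r^m$, so $\mathbb E\,T_{a,r}\le C\sigma^{-m}$.

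For fixed $v$, group the $r$-stationary controls according to the cube containing their label. There are at most $T_{a,r}(v)$ groups. The first bound in (13) follows from (16). The second follows from (14), applied in both directions with $\mathcal R\ge-K\|W-U\|^2$. ∎

We can now state the main result.

*Theorem 2.6:* Assume (A1)–(A3), $s\ge s_0$ and $0<\sigma\le1$. Let $v$ and $b$ be independent. Suppose that $v$ has a density bounded by $\sigma^{-m}$, and that $b\in[0,1]$ has a density bounded by $\sigma^{-1}$. Let $U_0$ be fixed. Then, for every $N$ and all $0<\varepsilon\le w\le\frac12$, the following hold.

(i) The expected number of subproblems is at most

$$C\sigma^{-m}w^{-1}\log(1/\varepsilon).$$

(ii) The probability that the last subproblem is in Case (b) is at most

$$\frac1\sigma\Big(\frac{6\Gamma}{\rho}+[V(U_0)]^+\Big)+C\sigma^{-m-1}w .$$

(iii) If the last subproblem is in Case (a), the output is an $\varepsilon$-KKT point of (1) with violation $C\varepsilon$ and $|\mu|_1\le\rho$.

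The constant $C$ depends only on the quantities in (12).

*Proof:* (i) Condition on $b$. This fixes the floors and leaves the law of $v$ unchanged. Fix a floor $a$ and a number $r=2^{-j}\bar r$, $j\ge0$. Consider the executions of Step 3 at this floor for which $r/2<r_k\le r$.

By Lemma 2.1, these iterates are $r$-stationary. By Lemma 2.2, each of these steps decreases $M_a$ by at least $r^2/(4A)$, and $M_a$ does not increase between them. By (13), each group of Lemma 2.5 therefore contains at most $C$ of these iterates. Their number is at most $CT_{a,r}(v)$, which has expectation at most $C\sigma^{-m}$.

Step 3 requires $r_k>\varepsilon$, so at most $1+\log_2(\bar r/\varepsilon)$ values of $j$ occur. There are at most $2/w$ floors, each with one further subproblem. Summing proves (i).

(ii) Fix $v$, and let $Z$ be the output for the level $b$. Since $|J|\le3\Gamma$, Theorem 2.3 shows that the levels with $V(Z)\ge b+w$ have measure at most $6\Gamma/\rho+[V(U_0)]^+$.

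Consider any other level at which the last subproblem is in Case (b). By Lemma 2.1, $|\mu|_1=\rho$, so (3a) becomes

$$\rho\max\{V(Z),b\}-\mu^Tc(Z)\le\varepsilon^2. \tag{17}$$

Since $\mu^Tc(Z)\le\rho V(Z)$, it follows that $V(Z)\ge b-\varepsilon^2/\rho$. Therefore

$$|V(Z)-b|\le w. \tag{18}$$

The key point is that $Z$ is also nearly stationary for a function that does not involve $b$. Because $V\ge-\Gamma$, we have $M_{-\Gamma}=J+\rho(V+\Gamma)$. By (17),

$$M_{-\Gamma}(Z)-\mathcal L_{-\Gamma}(Z,\mu)=\rho V(Z)-\mu^Tc(Z)\le\varepsilon^2 .$$

Condition (3b) does not depend on the level, and $\varepsilon\le w$. Hence $Z$ is $w$-stationary at the fixed level $-\Gamma$.

Apply Lemma 2.5 with $a=-\Gamma$ and $r=w$. On each group, $M_{-\Gamma}$ varies by at most $Cw^2$ and $J$ by at most $Cw$. Thus $V$ varies by at most $Cw$. By (18), the levels under consideration lie in at most $T_{-\Gamma,w}(v)$ intervals of length $Cw$.

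For this $v$, the levels that end in Case (b) therefore have measure at most

$$6\Gamma/\rho+[V(U_0)]^++Cw\,T_{-\Gamma,w}(v).$$

Multiplying by the density bound $\sigma^{-1}$ and averaging over $v$ proves (ii).

(iii) The output $Z$ is $\varepsilon$-stationary by Lemma 2.1. With $\xi=a=b$, equation (6) and Lemmas 2.1 and 2.4 give

$$\rho[V(Z)-b]^+=\Delta+J'(Z)\bar U\le\Delta+C\sqrt{\Delta/\epsilon_0}\le C\varepsilon .$$

This proves (iii). ∎

*Corollary 2.7:* Let $0<\delta<1$ and $\rho=18\Gamma/(\sigma\delta)$. Suppose that the hypotheses of Theorem 2.6 hold for this $\rho$ and that $V(U_0)\le0$. Then there are $w>0$ and $C_*$, independent of $N$, with the following property. For each $N$ and each $\varepsilon\in(0,w]$, with probability at least $1-\delta$, the algorithm returns an $\varepsilon$-KKT point with violation $C_*\varepsilon$ and $|\mu|_1\le\rho$ after at most $C_*\log(1/\varepsilon)$ subproblems.

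*Proof:* Take $w=\min\{\frac12,\ \delta\sigma^{m+1}/(3C)\}$. Each of the two terms in (ii) is then at most $\delta/3$. By Markov's inequality, the number of subproblems exceeds $3/\delta$ times the bound in (i) with probability at most $\delta/3$. Now apply (iii). ∎

We remark on the scope of these results. They concern first-order points and exactly solved subproblems. They give no feasibility guarantee at one prescribed level, and finding the initial feasible control is a separate problem. The dimension $m$ grows with $\rho$, and the constant $C$ supplied by the proof is at least exponential in $m$. Theorem 2.6 thus establishes the dependence on the accuracy and the mesh, but it is not a practical iteration estimate.

## III. Examples

### A. Role of the Hypotheses

In Examples 1–3, $N=1$ and $q(\bar u)=\bar u^2$.

*Example 1 (Theorem 2.3 fails without the floor):* Fix $\rho\ge3$ and a small $\eta>0$. Let $S:[0,1]\to[0,2]$ be a smooth staircase with $S(u)=u$ near zero, such that

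$$S'(u)=0,\qquad u<S(u)\le u+\eta$$

on a set $E$ of measure at least $1-\eta$. Take $\mathcal U=[0,1]$, $J=-2S$, $c=S$ and $U_0=0$. Then $U_0$ is feasible and $G\le4$.

Run the iteration directly at a level $b\in E$ with $b\ge\rho\eta$. The first subproblem gives $\bar u=b$. The full step decreases the merit function by at least $2b-\rho\eta\ge b$, so it is accepted. At $u=b$ both derivatives vanish and $c>b$. The iteration remains at this infeasible point, however the penalty parameter is changed afterwards.

These levels have measure at least $1-(1+\rho)\eta$. With the floor, the violation is below any chosen $w$ outside a set of measure at most $4/\rho$.

*Example 2 (the measure $G/\rho$ is sharp):* Let $\mathcal U=[0,1]$, $J=-u$, $c=u/\tilde\rho$ with $\tilde\rho>\rho$, and $U_0=0$. Then $G=1$. For $0<b<1/\tilde\rho$, the only KKT point is $u=\tilde\rho b$, and its multiplier is $\tilde\rho$. As $\tilde\rho\downarrow\rho$, the measure of these levels tends to $G/\rho$.

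*Example 3 (neither the tilt nor (A3) can be dropped):* Let $\mathcal U=[-1,1]$, $x_0=0$, $F=u$, $L=u^2/2$, $\psi=x^4/4-x^2/2$, $c\equiv-1$ and $v=0$. Then (A3) holds and $J=u^4/4$. From $u_0=\frac12$, the iterates satisfy $u_k\ge u_{k+1}\ge u_k-u_k^3$, so $u_{k+1}^{-2}\le u_k^{-2}+4$. Hence

$$r_k\ge u_k^3\ge(4+4k)^{-3/2},$$

and $\Omega(\varepsilon^{-2/3})$ iterations are needed. With $F=0$, $L=u^4/4$ and $\psi=0$, (A3) fails and the same bound holds for every tilt.

*Example 4 (constraint qualifications need not be generic):* This is a control version of Kupka's counterexample to Sard's theorem [21]. Let $B\not\equiv0$ be smooth and supported in $(0,1)$. For $k\ge1$, let $B_k$ be $B$ rescaled in time to $[\frac1{k+1},\frac1k]$ and multiplied by $(k(k+1)2^{-k})^{1/4}$. Then $\int B_k^4=2^{-k}\int B^4$, and each derivative of $B_k$ tends uniformly to zero. Hence $y=\sum_kB_k$ and all of its subseries are smooth. Scale $B$ so that $|\dot y|\le1$, and consider

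$$\dot x_1=u,\qquad\dot x_2=g(t,x_1):=\tfrac14x_1^4-\tfrac59y(t)x_1^3+\tfrac13y(t)^2x_1^2,$$

with $x(0)=0$, $|u|\le2$, cost $\int u^2$, and the constraint $x_2(1)\le b$.

We have $g_{x_1}=x_1(x_1-\frac23y)(x_1-y)$ and $g(t,y)=y^4/36$. For any set $I$ of positive integers, the trajectory $x_1=\sum_{k\in I}B_k$ therefore makes the derivative of $x_2(1)$ with respect to the control vanish, while

$$x_2(1)=b_0\sum_{k\in I}2^{-k},\qquad b_0=\tfrac1{36}\int B^4 .$$

So at *every* level in $[0,b_0]$ there is a control at which the constraint is active and has zero gradient. Theorem 2.6 nevertheless applies, with one constant, to all Euler discretizations of this problem.

### B. Acrobot

The swing-up problem of [1] minimizes $\int_0^4u^2dt$ subject to $|u|\le10$ and a prescribed terminal state $x_f$. Write the terminal condition as $\pm(x(N)-x_f)\le be$, so that the level $b$ is a terminal tolerance.

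The dynamics are smooth and affine in the torque, and the inertia matrix is uniformly positive definite. The potential energy is bounded, and the total energy changes at the rate $u\dot\theta_2$, where $\theta_2$ is the angle of the actuated joint. All trajectories therefore remain in a fixed ball over the horizon. For large $N$, the fourth-order Runge-Kutta trajectories used in [1] remain in a slightly larger ball, and (A2) holds.

After time is rescaled, $L_{uu}=8$. The Runge-Kutta increment differs from the control-affine vector field by $O(h)$ in the $C^2$ norm, so $F_{uu}=O(h)$. For each $\rho$, (A3) thus holds with $\gamma=4$ on all sufficiently fine meshes.

Corollary 2.7 then applies. Starting from any fixed admissible torque sequence that performs the swing-up, with a random terminal tolerance and tilt, the algorithm reaches an $\varepsilon$-KKT point with high probability in $O(\log(1/\varepsilon))$ subproblems, uniformly over these meshes. A terminal error $\theta$ in the initial maneuver adds at most $\theta/\sigma$ to the failure probability. Smooth joint limits and obstacle constraints satisfied by the initial maneuver may be included without checking their order or independence.
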